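# Centrality Regressions from Randomly Sampled Networks: A Threshold for Root-$n$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a simple random sample of households recover a regression on eigenvector centrality? The plug-in slope is biased, and existing remedies either model link formation or change the survey design. I keep the network fixed and the sample uniform, and weight each observed walk by the inverse of its sampling probability. Let $\alpha$ be the sampling fraction, and let $\theta<1$ bound the norm of the non-leading part of the adjacency matrix, relative to the leading eigenvalue. Suppose that the slope is identified and that walk counts are balanced across households, which allows bounded degrees. The estimator recovers the full-network slope at rate $n^{-1/2}$ when $\alpha>\theta^4$ in undirected networks, and when $\alpha>\theta^2$ in directed networks with only outgoing links reported. Under a fourth-moment condition, a jackknife gives conservative confidence intervals at every value of the slope. For weighted directed networks the threshold is exact: below it, the minimax rate is $n^{-\log\theta/\log\alpha}$ up to logarithmic factors. For undirected networks the threshold is correct up to an absolute constant factor.

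**Keywords:** Sampled Networks, Eigenvector Centrality, Inverse Probability Weighting, Minimax Rates

## 1 Introduction

Many network surveys choose their respondents without looking at the network. The first wave of the Karnataka surveys, for example, covered about 46 percent of households in this way (Banerjee et al., 2013). Regressions on centralities computed from such data are biased (Chandrasekhar and Lewis, 2016).

Xu (2026) responds by changing the design. A survey that follows a random walk estimates eigenvector centrality consistently, with no model of link formation. That result leaves three problems open. It does not help with samples already collected. It requires the largest eigenvalue to outgrow the average degree, and its distribution theory covers only a zero slope. It also requires an undirected network. I ask what a *uniform* sample can deliver when the estimator is changed instead.

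This paper makes three contributions. They treat the sampling fraction $\alpha$ as fixed and assume that the slope is identified. They also assume a two-sided spectral gap, measured by a ratio $\theta<1$. In an undirected network, $\theta$ bounds the second-largest absolute eigenvalue divided by the largest.

First, I construct an estimator of the full-network slope. Suppose that $\alpha>\theta^4$ in an undirected network, or that $\alpha>\theta^2$ in a directed network whose respondents report only outgoing links. The error is then $O_p(n^{-1/2})$ on *balanced* networks, in which no household starts or ends more than a constant multiple of the average number of walks. A more general bound covers networks with moderate hubs (Theorem 1). A variant of the estimator is consistent on balanced networks at every $\alpha>0$ (Theorem 2).

Second, I derive the limit distribution above the threshold, for balanced networks and under a fourth-moment condition. A jackknife yields conservative confidence intervals of length $O_p(n^{-1/2})$, whether or not the slope is zero (Theorem 3).

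Third, I show that the threshold applies to all estimators (Theorem 4). For balanced, weighted, directed networks with outgoing links reported, the minimax rate is
$$n^{-\min\{1/2,\ \log\theta/\log\alpha\}}$$
up to logarithmic factors. For undirected networks, no estimator is uniformly root-$n$ consistent when $\alpha<\theta^4/8100$, even on unweighted graphs of bounded degree.

The estimator uses inverse probability weighting (Horvitz and Thompson, 1952). Xu (2026, Section 2.4) sets this method aside because an eigenvector is nonlinear in the links. However, an eigenvector is a limit of normalized walk counts, and every walk count has an unbiased estimator. The difficulty is the variance, because the walks must have length of order $\log n$. I bound it by comparing the sampling weights with complex random variables of constant modulus $\alpha^{-1/2}$. The comparison turns the sum over walks back into a matrix product, on which the spectral gap can act.

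The paper contributes to the econometrics of sampled networks. Chandrasekhar and Lewis (2016) and Hsieh et al. (2018) correct several network statistics without a formation model. Existing corrections for eigenvector centrality use such a model (Chandrasekhar and Lewis, 2016; Breza et al., 2023; Cai, 2026), which in Sun and Zhang (2026) is nonparametric. To my knowledge, no earlier estimator of this slope is known to be consistent for a fixed, bounded-degree network under uniform sampling.

The closest statistical work estimates subgraph counts by weighting (Frank, 1977; Klusowski and Wu, 2018). Klusowski and Wu obtain minimax rates for subgraphs of fixed size, with constants that grow exponentially in that size. Column-sampling algorithms approximate eigenvectors with additive guarantees suited to very large eigenvalues (Swartworth and Woodruff, 2024; Bhattacharjee et al., 2026). Rohe (2019) finds a second-eigenvalue threshold for a different problem, estimating a mean by referral sampling. The use of complex analysis to undo erasures, and a transition to the parametric rate, both have precedents in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

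Section 2 defines the estimand and the estimator. Section 3 gives the rates, Section 4 the confidence intervals, and Section 5 the lower bounds. Section 6 concludes. Proofs are in the appendix.

## 2 Set-up

### 2.1 Data structure

The network on households $1,\dots,n$ is a fixed, nonnegative, irreducible matrix $A$. It may be weighted and directed, and it may have self-links. Let $\lambda$ be its spectral radius. Its positive right and left Perron vectors are $v$ and $u$, normalized by $\|v\|_2=1$ and $u^\top v=1$. The *spectral ratio* is
$$\theta(A):=\|A/\lambda-vu^\top\|_{\rm op}.$$
If $A$ is symmetric, then $u=v$ and $\theta(A)=\max\{|\lambda_2|,|\lambda_n|\}/\lambda$.

Households enter the sample $S$ independently with a known, fixed probability $\alpha\in(0,1)$. Write $\xi_i:=\mathbf 1\{i\in S\}$. There are two reporting conventions.

- Under *one-sided reporting* ($\nu=1$), respondent $i$ reveals row $i$ of $A$. An example is a firm that lists its suppliers.
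- Under *two-sided reporting* ($\nu=2$), respondent $i$ reveals row $i$ and column $i$. This covers every undirected network, and hence the survey convention of Xu (2026).

Put $B:=A^\nu$. Under either convention, $B_{ij}$ is observed for all $i,j\in S$. In an undirected, unweighted network, it is the number of contacts that $i$ and $j$ share.

### 2.2 Estimand from the full network

A census records outcomes $Y\in\mathbb R^n$ and a control matrix $Z$ of full column rank. Both are fixed. Let $P$ be the projector onto the columns of $Z$, and put $M:=I-P$ and $y:=MY/\sqrt n$. The estimand is the slope on $\sqrt n\,v$ in the full-network regression,
$$\tilde\beta=\frac{y^\top v}{\mu},\qquad \mu:=v^\top Mv=1-v^\top Pv.$$
No model for $Y$ is imposed. Limits are taken along arbitrary sequences of networks and census data, with constants $\theta\in(0,1)$ and $\Lambda<\infty$ held fixed.

**Assumption 1** (Spectral gap). *$\theta(A)\le\theta$, and $\|u\|_2$ is bounded along the sequence.*

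**Assumption 2** (Identification). *$\mu\ge1/\Lambda$, $\|y\|_2\le\Lambda$, and $Z$ has at most $\Lambda$ columns.*

The rate depends on how many walks a single household can start. Define
$$h:=\sup_{j\ge0}\frac{\|(A/\lambda)^j\mathbf 1\|_\infty}{u^\top\mathbf 1}.$$
Letting $j\to\infty$ shows that $h\ge\|v\|_\infty\ge n^{-1/2}$. The condition $h\to0$ therefore strengthens $\|v\|_\infty\to0$, which the leverage condition of Xu (2026, Assumption 6) also implies.

**Definition 1** (Balanced network). *The network is balanced if, for every $j\ge0$, all row and column sums of $(A/\lambda)^j$ are at most $\Lambda$, and the average row sum is at least $1/\Lambda$.*

It suffices that the largest entry of each of $u$ and $v$ be at most $\Lambda$ times the smallest. When $\theta(A)<1$, letting $j\to\infty$ in the definition gives
$$v_i\,u^\top\mathbf 1\le\Lambda,\qquad u_i\,v^\top\mathbf 1\le\Lambda,\qquad (u^\top\mathbf 1)(v^\top\mathbf 1)\ge n/\Lambda.$$
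Since $1/\|v\|_\infty\le v^\top\mathbf 1\le\sqrt n$, a balanced network then satisfies
$$u^\top\mathbf 1\ge\sqrt n/\Lambda,\qquad h\le\Lambda^2/\sqrt n,\qquad v^\top\mathbf 1\ge\sqrt n/\Lambda^2,\qquad\|u\|_2\le\Lambda^3.\tag{1}$$
In a balanced network, $\lambda$ is at most $\Lambda$ times the average degree. The rate condition of Xu (2026) therefore fails on every balanced sequence.

### 2.3 Estimator from the sampled network

Let $F$ be a real polynomial in $z_1,\dots,z_n$. Define $\mathcal HF$ by replacing each monomial with $\prod_{i\in J}(\xi_i/\alpha)$, where $J$ indexes the variables that occur in it. Then $\mathbb E\,\mathcal HF=F(\mathbf 1)$. With $D:=\operatorname{diag}(z)$, define the vector polynomials
$$q_j:=(DB)^jD\mathbf 1.$$

**Definition 2** (Estimator). *For a walk length $k$, let*
$$U:=\mathcal Hq_k,\qquad N:=\mathcal H(q_k^\top q_k),\qquad\hat v:=\frac U{\sqrt N},\qquad\hat\beta:=\frac{y^\top\hat v}{1-\hat v^\top P\hat v}.$$
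*An undefined expression is set to zero.*

Explicitly,
$$U_i=\sum_{i_0,\dots,i_k\in S:\ i_0=i}\frac{B_{i_0i_1}\cdots B_{i_{k-1}i_k}}{\alpha^{|\{i_0,\dots,i_k\}|}}.$$
The normalizer $N$ is the analogous sum over pairs of walks with a common start. Both use only the entries of $B$ among respondents.

The vector $\hat v$ vanishes outside $S$. It estimates population aggregates of centrality, and it is not an estimate of each household's centrality.

### 2.4 Challenge

Stopping at length $k$ leaves a bias that can be of order $\theta^{\nu k}$, so root-$n$ accuracy requires $k$ of order $\log n$. Such a walk can receive the weight $\alpha^{-k-1}$, which is a power of $n$. Moreover, a household is weighted once however often the walk visits it. Hence $U$ is not a power of a reweighted matrix, and eigenvector perturbation bounds do not apply to it.

## 3 Sampled network

### 3.1 Overview of analysis

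The analysis has three steps. First, I draw the $z_i$ from a particular distribution on the circle of radius $\alpha^{-1/2}$. Under this distribution, removing repeated factors from monomials is an orthogonal projection, so $\mathbb E(\mathcal HF)^2\le\mathbb E|F(z)|^2$ (Lemma 1).

Second, $D$ now has norm exactly $\alpha^{-1/2}$. Each step through the non-leading part of the network therefore multiplies norms by at most
$$\tau:=\theta^\nu/\sqrt\alpha.$$
The threshold is $\tau=1$.

Third, passages through the leading part perturb the overall scale of $q_k$ (Lemmas 2 and 3). This perturbation cancels to first order in $U/\sqrt N$.

### 3.2 Main result

**Theorem 1** (Rate above the threshold). *Let Assumptions 1 and 2 hold, and let $\alpha>\theta^{2\nu}$. Suppose that $\tau^k\le n^{-2}$ and $hk^4\to0$. Then, for every deterministic sequence of unit vectors $a$,*
$$a^\top(\hat v-v)=O_p(h),\qquad\hat\beta-\tilde\beta=O_p(h).$$
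*On balanced networks, both errors are $O_p(n^{-1/2})$.*

A valid $k$ of order $\log n$ exists whenever $h\log^4n\to0$. On balanced networks, $k=\lceil\log^2n\rceil$ is valid and requires no knowledge of $\theta$. The theorem does not restrict short cycles and does not require the degrees to grow.

For a sense of scale, Xu (2026, Table 4) reports a mean of $\lambda_2/\lambda$ of about $0.67$ in the Karnataka villages. If the most negative eigenvalue is no larger in magnitude, the threshold at that value is about 20 percent of households. The villages are small, so this calculation is only indicative.

The same sample also recovers nonlinear aggregates.

**Corollary 1** (Moments of centrality). *Let the conditions of Theorem 1 hold on balanced networks. Fix an integer $p\ge1$ and deterministic weights $f$ with $\|f\|_2=O(\sqrt n)$. Then*
$$\frac{n^{p/2-1}}{N^{p/2}}\,\mathcal H\Big(\sum_if_i\,q_{k,i}^p\Big)=\frac1n\sum_if_i(\sqrt n\,v_i)^p+O_p\big(k^{3p/2}n^{-1/2}\big).$$

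Thus every moment of the population distribution of centrality is consistently estimated, as is every cross-moment with an outcome.

Below the threshold, the pairs of walks in $N$ are too long. I replace them with pairs of total length at most $k$. Put
$$R_j:=\sum_{s+t=j}\mathcal H(q_s^\top q_t),\qquad\hat\lambda:=\frac{\mathbf 1^\top\mathcal Hq_k}{\mathbf 1^\top\mathcal Hq_{k-1}},\qquad N^\circ:=\hat\lambda^k(R_k-\hat\lambda R_{k-1}).$$
Let $\hat\beta^\circ$ be the estimator of Definition 2 with $N^\circ$ in place of $N$.

**Theorem 2** (Rate at every sampling fraction). *Let Assumptions 1 and 2 hold on balanced networks. For any $\alpha\in(0,1)$, take $k=\lfloor\log n/\log(1/\alpha)\rfloor$. Then*
$$\hat\beta^\circ-\tilde\beta=O_p(n^{-\kappa}\log^5n),\qquad\kappa:=\min\Big\{\frac12,\ \frac{\nu\log\theta}{\log\alpha}\Big\}.$$

This estimator does not depend on $\theta$ or $\Lambda$.

**Remark 1** (Fixed sample size). A uniform sample of exactly $\lceil\alpha n\rceil$ households can be thinned to an independent sample at any rate $\alpha'<\alpha$, with probability tending to one. It can likewise be extracted from an independent sample at any larger rate. The thresholds and exponents in this paper therefore also apply to samples of fixed size.

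**Remark 2** (Computation). The walks need not be enumerated. Let $r:=2/\alpha-1$, and draw independent $\zeta_i$ on the circle of radius $r$ with density
$$\frac1\alpha\,\frac{r^2-1}{|\zeta-1|^2}-\frac{1-\alpha}\alpha$$
relative to the uniform distribution. The density is nonnegative because $(r-1)/(r+1)=1-\alpha$. Poisson's formula gives $\mathbb E\zeta_i^j=1/\alpha$ for all $j\ge1$. Hence
$$\mathcal HF=\mathbb E_\zeta F(\xi_1\zeta_1,\dots,\xi_n\zeta_n).$$
One draw requires $k$ matrix–vector products. For $k=O(\log n)$, the normalized integrands are bounded by a power of $n$, so polynomially many draws make the simulation error negligible. The exponent may be large.

## 4 Inference

For a function $F$ of the sample, write $\nabla_iF:=F(S\cup\{i\})-F(S\setminus\{i\})$. For $i\in S$, both $\nabla_iU$ and $\nabla_iN$ are computable. Define the linearized jackknife variance
$$\hat\sigma^2:=(1-\alpha)\sum_{i\in S}\Big(\frac{\hat a^\top\nabla_iU}{\sqrt N}-\frac{\hat a^\top\hat v}{2N}\nabla_iN\Big)^2,\qquad\hat a:=\frac{y+2\hat\beta P\hat v}{1-\hat v^\top P\hat v}.$$

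**Assumption 3** (Fourth moments). *$n\sum_iy_i^4\le\Lambda$ and $n\sum_iP_{ii}^2\le\Lambda$.*

The first condition bounds the empirical fourth moment of the residualized outcome. The second does the same for the standardized controls.

**Theorem 3** (Confidence intervals). *Let the conditions of Theorem 1 and Assumption 3 hold on balanced networks. There are deterministic $\sigma_n\le\bar\sigma_n=O(n^{-1/2})$ with the following properties.*

*(i) If $\liminf n\sigma_n^2>0$, then $(\hat\beta-\tilde\beta)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) $\hat\sigma=\bar\sigma_n+o_p(n^{-1/2})$.*

*(iii) For any fixed $t_*>0$ and $c_*>0$,*
$$\liminf_n\ \mathbb P\Big(|\hat\beta-\tilde\beta|\le t_*\max\{\hat\sigma,\ c_*n^{-1/2}\}\Big)\ge2\Phi(t_*)-1.$$

The floor $c_*$ guards against a degenerate limit and may be arbitrarily small.

**Remark 3** (A structural slope). Suppose, as in Xu (2026), that $Y$ is linear in $\sqrt n\,v$ and $Z$ with slope $\beta$. Let the errors be uncorrelated and independent of $S$, with mean zero and bounded variance. Then $\|y\|_2=O_p(1)$ and, if $\mu\ge1/\Lambda$, also $\tilde\beta-\beta=O_p(n^{-1/2})$. Applying Theorem 1 conditional on $Y$ gives $\hat\beta-\beta=O_p(h)$ for every fixed $\beta$.

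## 5 Limits of random sampling

Fix $\Lambda\ge25$ and take $Z=\mathbf 1$. Let $\mathcal C_n$ be the set of pairs $(A,Y)$ such that $A$ is balanced, $\theta(A)\le\theta$, and Assumption 2 holds. Consider the bound
$$\inf_{\check\beta}\ \sup_{(A,Y)\in\mathcal C_n}\mathbb P\big(|\check\beta-\tilde\beta|\ge c\,r_n\big)\ge c,\tag{2}$$
where the infimum runs over all estimators based on the survey and the census.

**Theorem 4** (Lower bounds). *Fix $\theta,\alpha\in(0,1)$. There is $c>0$ such that the following hold.*

*(i) Under one-sided reporting, (2) holds for all large $n$ with*
$$r_n=\max\big\{n^{-1/2},\ n^{-\log\theta/\log\alpha}(\log n)^{-3/2}\big\}.$$

*(ii) Under two-sided reporting with $\alpha<\theta^4/8100$, (2) holds for infinitely many $n$ with*
$$r_n=n^{-\kappa'},\qquad\kappa':=\frac{\log(45/\theta^2)}{\log(1/(4\alpha))}<\frac12.$$
*This remains true when $A$ is restricted to simple, undirected, unweighted graphs of maximum degree at most $31/\theta^2$.*

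Part (i) matches Theorem 1 above the threshold, and it matches Theorem 2 up to logarithms elsewhere. With one-sided reports, uniform root-$n$ estimation is therefore possible if $\alpha>\theta^2$ and impossible if $\alpha<\theta^2$. Part (ii) shows that the fourth power is the correct one for undirected networks.

The exponent in part (i) has a simple interpretation. A household's centrality can depend on households $\ell$ steps away with weight $\theta^\ell$. A chain of $\ell$ reports survives sampling with probability $\alpha^\ell$. When $n\alpha^\ell$ is small, the sample may contain no such chain, and an effect of size $\theta^\ell$ is invisible. In the networks that give this exponent, a link-tracing survey finds the sign of the slope with $O(\log n)$ interviews.

The lower bounds concern the full-network slope with unrestricted outcomes. A correctly specified outcome model could supply additional information.

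## 6 Conclusion

On balanced networks with a spectral gap, the bias of centrality regressions under uniform sampling can be removed without a model of link formation. Any fixed sampling fraction gives consistency. A fraction above a spectral threshold gives the root-$n$ rate and valid confidence intervals.

Two questions remain. The constant in the undirected threshold is not determined here. I have also not studied finite-sample performance or the most efficient way to compute the estimator.

## A Proofs

Constants $C$ may depend on $\alpha$, $\theta$, $\Lambda$, and the bound on $\|u\|_2$. Transposes never involve complex conjugation.

### A.1 Complex weights

Let $\rho:=\alpha^{-1/2}$. Let $z_1,\dots,z_n$ be independent on the circle $|z|=\rho$, with density $(\rho^2-1)/|z-1|^2$ relative to the uniform distribution. This is the Poisson kernel at the point $1$. Hence $\mathbb Ef(z_i)=f(1)$ for every polynomial $f$.

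Write $\|F\|:=(\mathbb E|F(z)|^2)^{1/2}$ for a scalar polynomial, and $\|w\|^2:=\sum_i\|w_i\|^2$ for a vector polynomial.

**Lemma 1** (Comparison). *For every real polynomial $F$, $\mathbb E(\mathcal HF)^2\le\|F\|^2$.*

*Proof.* For $j\ge1$, we have $\mathbb Ez_i^j=\mathbb E\bar z_i=1$ and $\mathbb E[z_i^j\bar z_i]=\rho^2\,\mathbb Ez_i^{j-1}=1/\alpha$. Write $z_J:=\prod_{i\in J}z_i$. If the monomial $z^\gamma$ has support $J$, then for every set $J'$,
$$\mathbb E[z^\gamma\bar z_{J'}]=\alpha^{-|J\cap J'|}=\mathbb E[z_J\bar z_{J'}]=\mathbb E[\mathcal Hz_J\cdot\mathcal Hz_{J'}].$$
Let $F^\flat$ result from replacing each $z^\gamma$ in $F$ by $z_J$. The first two equalities show that $F-F^\flat$ is orthogonal to every $z_{J'}$, and hence to $F^\flat$. The third gives $\mathbb E(\mathcal HF)^2=\|F^\flat\|^2$, which is therefore at most $\|F\|^2$. ∎

**Lemma 2** (Centered sums). *If the vector polynomial $w$ has degree at most $d-1$ and $b\in\mathbb R^n$, then*
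$$\|w^\top(D-I)b\|\le(1+\rho)\sqrt d\,\|b\|_\infty\|w\|.$$

*Proof.* Put $F_i:=b_i(z_i-1)w_i$. Expand it in monomials of the variables $z_j-1$, and let $F_{i,J}$ collect the monomials with support $J$. Parts with different supports are orthogonal, because $\mathbb E(z_j-1)^r=0$ for $r\ge1$. Moreover, $F_{i,J}=0$ unless $i\in J$ and $|J|\le d$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_iF_i\Big\|^2=\sum_J\Big\|\sum_{i\in J}F_{i,J}\Big\|^2\le d\sum_i\|F_i\|^2.$$
The claim follows from $|z_i-1|\le1+\rho$. ∎

### A.2 Rates of convergence

Neither estimator changes when $B$, or the vector $\mathbf 1$ in the definition of $q_j$, is multiplied by a positive constant. From now on I therefore use
$$K:=B/\lambda^\nu,\qquad x:=\mathbf 1/(u^\top\mathbf 1),\qquad q_j=(DK)^jDx.$$
Write $K=vu^\top+Q$. Then $Q=(A/\lambda-vu^\top)^\nu$, so $Qv=0$, $u^\top Q=0$, and $\|DQ\|_{\rm op}\le\tau$ on every realization.

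Let $b_j:=K^jx$, which equals $v+Q^jx$ for $j\ge1$. The definition of $h$ gives $\|b_j\|_\infty\le h$ and $\|Q^jx\|_\infty\le2h$. Define
$$m_t:=(DQ)^t(D-I)v,\qquad g_j:=(DQ)^jDx,\qquad c_j:=u^\top q_j,\qquad\Gamma_j:=\sum_{t=0}^j\tau^t,$$
and put $c_{-1}:=1$. Lemma 2 applied to $(Q^\top D)^tw$ gives
$$\|w^\top(DQ)^t(D-I)b\|\le(1+\rho)\sqrt d\,\tau^t\|b\|_\infty\|w\|\qquad\text{if }\deg w+t+1\le d.\tag{3}$$

**Lemma 3** (Stability of the iteration). *Let $d\ge k+1$ and $\varepsilon_j:=(k+1)h\sqrt d\,\Gamma_j$. Put $C_1:=4(1+\rho)\|u\|_2$, and suppose that $C_1\varepsilon_k\le1$. Let $0\le j\le k$, and let $F$ and $w$ be scalar and vector polynomials of degree at most $d-j-1$. Then*
$$\|F(c_j-1)\|\le C_1\varepsilon_j\|F\|,\qquad\|w^\top(q_j-b_j)\|\le C\varepsilon_j\|w\|,\qquad\|q_j\|\le C(1+\|x\|_2)\Gamma_j.$$

*Proof.* Iterate $q_j=DQq_{j-1}+c_{j-1}Dv$ and use $Qv=0$. For $j\ge1$, this gives
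$$q_j=g_j+c_{j-1}v+\sum_{t<j}c_{j-1-t}m_t.\tag{4}$$
Writing $g_j-Q^jx$ as a telescoping sum, we obtain for all $j\ge0$
$$q_j-b_j=(c_{j-1}-1)v+\sum_{t\le j}(DQ)^t(D-I)Q^{j-t}x+\sum_{t<j}c_{j-1-t}m_t.\tag{5}$$
Since $u^\top b_j=u^\top v=1$, the increment $c_j-c_{j-1}$ equals $u^\top$ times the two sums in (5).

I prove the first bound by induction on $j$. The induction hypothesis gives $\|Fc_i\|\le2\|F\|$ for $i<j$. Apply (3) to the first sum with $w=Fu$. Apply it to the second sum with $w=Fc_{j-1-t}u$, which has degree at most $d-t-1$. The result is
$$\|F(c_j-c_{j-1})\|\le C_1h\sqrt d\,\Gamma_j\|F\|.$$
The same argument bounds each earlier increment. Adding the $j+1$ increments proves the first bound.

The second bound follows from (5), (3), and the first bound. The third follows from (4), from $\|c_i\|\le2$, and from the pointwise bounds $\|g_j\|_2\le\rho\tau^j\|x\|_2$ and $\|m_t\|_2\le(1+\rho)\tau^t$. For $j=0$, use $q_0=g_0$. ∎

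**Proof of Theorem 1.** Here $\tau<1$, so $\Gamma_j\le C$. Take $d=2k+2$ and put $\varepsilon:=hk^{3/2}$. Then $\varepsilon_j\le C\varepsilon\to0$, and Lemma 3 applies for large $n$.

Write $c:=c_{k-1}$ and $m:=\sum_{t<k}m_t$. By (4),
$$q_k=cv+m+e,\qquad e:=g_k+\sum_{t<k}(c_{k-1-t}-1)m_t.$$
Pointwise, $\|g_k\|_2\le\rho n^{-2}\sqrt n\,h\le\rho h^2$. Lemma 3 and (3) therefore give $\|e\|\le C\varepsilon$ and
$$\|w^\top e\|\le C\varepsilon^2\|w\|\qquad\text{if }\deg w\le k+1.\tag{6}$$
In particular, $\|q_k\|$ and $\|cv+m\|$ are bounded.

Next, apply (3) with the smallest admissible $d$. For deterministic $a$,
$$\|a^\top m_t\|\le Ch\sqrt{t+1}\,\tau^t\|a\|_2,\qquad\|m_s^\top m_t\|\le Ch\sqrt{s+t+2}\,\tau^{s+t}.\tag{7}$$
These bounds are summable, so $\|a^\top m\|\le Ch\|a\|_2$ and $\|m^\top m\|\le Ch$.

Let $\|a\|_2$ be bounded. Use (6) with $w=a$ and with $w=q_k+cv+m$. Lemma 3 bounds the norms of $(c-1)^2$ and $(c-1)v^\top m$ by $C\varepsilon^2$. Hence, up to remainders of norm $O(\varepsilon^2)$,
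$$a^\top q_k=c\,a^\top v+a^\top m,\qquad q_k^\top q_k=1+2(c-1)+2v^\top m+m^\top m.$$
By Lemma 1, $a^\top U-a^\top v$ and $N-1$ are $O(\varepsilon)$ in $L^2$. The term $c-1$ cancels in the combination
$$a^\top U-\tfrac12(a^\top v)(N+1)=T(a)+O_{L^2}(\varepsilon^2),\tag{8}$$
where
$$T(a):=\mathcal H\Big[\big(a-(a^\top v)v\big)^\top m-\tfrac12(a^\top v)\,m^\top m\Big].$$
Expanding $N^{-1/2}$ around one gives
$$a^\top(\hat v-v)=T(a)+O_p(\varepsilon^2).$$
Lemma 1 and (7) give $\mathbb E\,T(a)^2\le Ch^2$, and $\varepsilon^2=o(h)$. This proves the first claim.

Let $\omega_l$ be an orthonormal basis for the columns of $Z$. Then $\hat\beta=y^\top\hat v/\big(1-\sum_l(\omega_l^\top\hat v)^2\big)$. Under Assumption 2, a Taylor expansion gives
$$\hat\beta-\tilde\beta=T(a_*)+o_p(h),\qquad a_*:=(y+2\tilde\beta Pv)/\mu.\tag{9}$$
Since $\|a_*\|_2\le C$, the second claim follows. ∎

**Proof of Corollary 1.** Take $d=p(k+1)$, and let constants depend on $p$. Apply Lemma 3 to the vector with $F$ in coordinate $i$ and zeros elsewhere. Together with $|b_{k,i}|\le h$, it gives $\|Fq_{k,i}\|\le C\varepsilon\|F\|$ whenever $\deg F\le d-k-1$. Now
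$$\sum_if_i(q_{k,i}^p-b_{k,i}^p)=w^\top(q_k-b_k),\qquad w_i:=f_i\sum_{j=0}^{p-1}q_{k,i}^j\,b_{k,i}^{p-1-j}.$$
Here $\deg w\le d-k-1$ and $\|w\|\le C\varepsilon^{p-1}\sqrt n$. By Lemma 3, the sum has norm at most $C\varepsilon^p\sqrt n$. Apply Lemma 1 and multiply by $n^{p/2-1}$, which gives the stated order. The remaining errors are no larger, because $\|b_k-v\|_2\le Cn^{-2}$ and $N=1+O_p(\varepsilon)$. ∎

**Proof of Theorem 2.** Put $\delta:=n^{-\kappa}$ and $d=2k+2$. By (1), $h\le Cn^{-1/2}$ and $\|x\|_2\le C$. Since $\rho^k\le\sqrt n$ and $\theta^{\nu k}\le C\delta$, we have $h\max\{1,\tau^k\}\le C\delta$. Thus $\varepsilon_k\le Ck^{5/2}\delta\to0$, and Lemma 3 applies.

Also $\|b_j-v\|_2\le C\theta^{\nu j}$. For a unit vector $a$ and $j\in\{k-1,k\}$, Lemmas 1 and 3 give
$$a^\top\mathcal Hq_j=a^\top v+O_p(k^{5/2}\delta).$$
Taking $a=\mathbf 1/\sqrt n$ and using (1), we get $\hat\lambda=1+O_p(k^{5/2}\delta)$.

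For $s+t\le k$, Lemma 3 gives
$$\|q_s^\top q_t-b_s^\top b_t\|\le\|q_s^\top(q_t-b_t)\|+\|b_t^\top(q_s-b_s)\|\le Chk^{3/2}\Gamma_s\Gamma_t\le Ck^{7/2}\delta.$$
The deterministic sums satisfy
$$\sum_{s+t=j}b_s^\top b_t=j+1+2\sum_{s\le j}v^\top(b_s-v)+O\big((j+1)\theta^{\nu j}\big).$$
Hence $R_k-R_{k-1}=1+O_p(k^{9/2}\delta)$ and $R_{k-1}=O_p(k)$. It follows that $N^\circ=1+O_p(k^{9/2}\delta)$. Thus $a^\top U/\sqrt{N^\circ}=a^\top v+O_p(k^{9/2}\delta)$. Applying this to $y$ and to the $\omega_l$ completes the proof. ∎

### A.3 Inference

**Proof of Theorem 3.** For a function $F$ of the sample, define the random seminorm
$$|F|_*^2:=(1-\alpha)\sum_i\xi_i(\nabla_iF)^2.$$
Expand $F$ in the orthonormal basis $\prod_{i\in J}\big[(\xi_i-\alpha)/\sqrt{\alpha(1-\alpha)}\big]$, with coefficients $F_J$. Then $\mathbb E|F|_*^2=\sum_J|J|F_J^2$. Hence
$$\operatorname{Var}F\le\mathbb E|F|_*^2\le\deg F\cdot\operatorname{Var}F.\tag{10}$$
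The first inequality is that of Efron and Stein (1981).

Let $T:=T(a_*)$, which has mean zero because $m$ vanishes at $z=\mathbf 1$. Put $\sigma_n^2:=\operatorname{Var}T$ and $\bar\sigma_n^2:=\mathbb E|T|_*^2$. Applying (7) and (10) term by term gives $\sigma_n\le\bar\sigma_n\le Cn^{-1/2}$.

*Step 1: reduction to $T$.* The statistic $\hat\sigma$ is the seminorm of a linear combination of $y^\top U$, the $\omega_l^\top U$, and $N$, with the estimated coefficients held fixed. These coefficients are within $O_p(\varepsilon)$ of those in $a_*^\top U-\frac12(a_*^\top v)N$. By (10), each of the combined statistics has seminorm $O_p(\sqrt k\,\varepsilon)$. The remainder in (8) has seminorm $O_p(\sqrt k\,\varepsilon^2)$. Since $hk^4\to0$,
$$\hat\sigma=|T|_*+o_p(n^{-1/2}).$$

*Step 2: truncation.* Let $\bar a:=a_*-(a_*^\top v)v$. Assumption 3, (1), and $|(Pv)_i|\le P_{ii}^{1/2}$ give $n\sum_i\bar a_i^4\le C$. For a fixed integer $L$, define $T_L$ from $T$ by two changes. Replace $m$ by $\sum_{t\le L}m_t$, and set to zero the entries of $\bar a$ with $|\bar a_i|>L/\sqrt n$. The removed part of $\bar a$ has norm at most $C/L$. By (7) and (10), again term by term,
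$$n\,\mathbb E(T-T_L)^2\le n\,\mathbb E|T-T_L|_*^2\le\eta_L\tag{11}$$
for all large $n$, where $\eta_L\to0$ as $L\to\infty$.

*Step 3: the truncated statistic.* Let $G:=\sqrt n\,T_L$ and $\bar Q_{ij}:=|Q_{ij}|+|Q_{ji}|$. Since $|Q_{ij}|\le K_{ij}+v_iu_j$, balance implies that the symmetric matrix $\bar Q$ has row sums at most $4\Lambda$.

Expanding the matrix products writes $G$ as a sum over sequences $(i_0,\dots,i_r)$ with $r\le2L$. Each term depends only on $\xi_{i_0},\dots,\xi_{i_r}$, and its absolute value is at most $C_Ln^{-1/2}\prod_s\bar Q_{i_{s-1}i_s}$. Summing over the sequences that contain $i$ gives
$$\sup|\nabla_iG|\le C_Ln^{-1/2},\qquad\sum_j\sup|\nabla_j\nabla_iG|\le C_Ln^{-1/2},\tag{12}$$
where the suprema run over samples.

Write $G=\sum_i(\xi_i-\alpha)G_i$ with $G_i:=\mathbb E[\nabla_iG\mid\xi_1,\dots,\xi_{i-1}]$. This is a sum of martingale differences, each bounded by $C_Ln^{-1/2}$. Its conditional variance is $V:=\alpha(1-\alpha)\sum_iG_i^2$, and $\mathbb EV=\operatorname{Var}G$.

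By (12), changing one $\xi_j$ changes each of $V$ and $|G|_*^2$ by at most $C_L/n$. By (10), both have variance at most $C_L/n$. The martingale central limit theorem states that uniformly vanishing increments and $V\xrightarrow{p}s^2$ imply $G\xrightarrow{d}\mathcal N(0,s^2)$ (Hall and Heyde, 1980, Corollary 3.1). It therefore applies along any subsequence on which $\operatorname{Var}G$ converges. Moreover, $|G|_*^2-\mathbb E|G|_*^2\xrightarrow{p}0$.

*Step 4: conclusion.* From any subsequence, extract one on which $n\sigma_n^2$ and every $n\operatorname{Var}T_L$ converge. Let $L\to\infty$ and use (11). Then $\sqrt n\,T$ converges to a centered normal law with variance $\lim n\sigma_n^2$, and $|T|_*=\bar\sigma_n+o_p(n^{-1/2})$. With (9) and Step 1, this proves (i) and (ii).

If the limiting variance is positive, (iii) follows from $\bar\sigma_n\ge\sigma_n$. If it is zero, then $\hat\beta-\tilde\beta=o_p(n^{-1/2})$, and the probability in (iii) tends to one. ∎

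### A.4 Lower bounds

Both constructions use two distributions on $\mathcal C_n$, with $\tilde\beta\ge r$ under one and $\tilde\beta\le-r$ under the other. Suppose that they can be coupled so that the data coincide with probability at least $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ under one of them.

**Proof of Theorem 4(i).**

*Construction.* Let $j_0:=\lceil\log n/\log(1/\alpha)\rceil$ and $\ell:=j_0+\ell_0$, where the constant $\ell_0$ is chosen below. Take disjoint layers $V_0,\dots,V_\ell$, each of size $n_0:=2\lfloor n/(4\ell+4)\rfloor$. For large $n$, they cover between $n/4$ and $n/2$ households.

Let $f$ equal a positive constant on the layers and twice that constant elsewhere, with $\|f\|_2^2=n$. Then $1/2\le f_i\le2$ and $\|Mf\|_2^2\ge3n/64$.

Let the permutation $\pi$ map $V_j$ to $V_{j+1}$ by independent uniform bijections for $j<\ell$. It maps $V_\ell$ to $V_0$ by a fixed bijection and fixes every other household. Let $W$ be the permutation matrix with $W_{i,\pi(i)}=1$.

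Fix a vector $s$ that is $+1$ on half of $V_0$, $-1$ on the other half, and zero elsewhere. Under hypothesis $\pm$, define $g$ by $W^\ell g=\pm s$, so that $g$ is supported on $V_\ell$. With $t:=\theta-2/\ell$, set
$$A:=tW+(1-t)\,\frac{(f+g/\ell)f^\top}n,\qquad Y:=\sqrt{n/n_0}\;s.$$

*Membership in $\mathcal C_n$.* For large $n$, the matrix $A$ is positive. Since $f^\top W=f^\top$ and $f^\top g=0$, we have $f^\top A=f^\top$. Hence $\lambda=1$ and $u\propto f$. The right Perron vector is proportional to
$$\tilde v:=f+\tilde g/\ell,\qquad\tilde g:=(1-t)\sum_{j\ge0}t^jW^jg,$$
where $\|\tilde g\|_\infty\le1$ and $f^\top\tilde v=n$. Therefore
$$A-vu^\top=t\Big(W-\frac{ff^\top}n\Big)+\frac{\big((1-t)g-\tilde g\big)f^\top}{\ell n}.$$
This has norm at most $t+2/\ell=\theta$. The entries of $f$ and $\tilde v$ lie in $[1/4,3]$, so $A$ is balanced. Also $\|y\|_2=1$, and $\mu\ge1/25$ for large $n$.

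*Separation.* The product $s^\top W^jg$ vanishes unless $j\equiv\ell\pmod{\ell+1}$. Thus
$$s^\top\tilde v=\ell^{-1}(1-t)\,t^\ell n_0\,(\pm1+o(1)).$$
We have $t^\ell\ge c\theta^\ell$ and $\mu\le1$. The slope therefore has sign $\pm$ and magnitude at least $c\theta^\ell\ell^{-3/2}$. This is of order $n^{-\log\theta/\log\alpha}(\log n)^{-3/2}$.

*Coupling.* The data are determined by $S$, by $g$, and by the restriction of $\pi$ to $S$. Use the same $S$ under both hypotheses. Start with the signs $s$ and $-s$ on $V_0$, and carry them forward along $\pi^+$ and $\pi^-$, respectively. The signs that arrive at $V_\ell$ are the two versions of $g$.

On $V_j$, the sign pairs $(+,-)$ and $(-,+)$ occur equally often, say $X_j$ times each. Match as many unsampled households of the first kind as possible with unsampled households of the second kind. Let $\iota$ exchange the matched households. Draw $\pi^+$ uniformly on $V_j$, and set $\pi^-:=\pi^+\circ\iota$ there.

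Given $S$ and the earlier layers, $\pi^-$ is uniform on $V_j$, and it agrees with $\pi^+$ on $S$. Each match removes one disagreement of each kind. Hence, given the past, $X_{j+1}$ is the maximum of two independent $\operatorname{Binomial}(X_j,\alpha)$ variables. It follows that $\mathbb E[X_{j+1}\mid X_j]\le\alpha X_j+\sqrt{\alpha X_j}$. By Jensen's inequality,
$$\sqrt{\mathbb EX_{j+1}}\le\sqrt{\alpha\,\mathbb EX_j}+\tfrac12.$$
Thus $\mathbb EX_{j_0}\le C_0$ for a constant $C_0$ that depends only on $\alpha$, and $X_{j_0}\le4C_0$ with probability at least $3/4$.

The sequence $X_j$ is nonincreasing. From any state at most $4C_0$, it reaches zero in one step with probability at least $(1-\alpha)^{8C_0}$. Choose $\ell_0$ so that $\mathbb P(X_\ell=0)\ge1/2$. On that event the data coincide.

*The term $n^{-1/2}$.* Keep $f$, let $g$ have independent uniform signs on all households, and take $A:=(f+g/100)f^\top/n$. Let $Y=\sqrt n\,y$, where the unit vector $y$ is supported on the layers, has entries of equal magnitude there, and sums to zero. Then $\theta(A)=0$ and $(A,Y)\in\mathcal C_n$. The slope has the sign of $y^\top g$ and magnitude at least $c|y^\top g|/\sqrt n$.

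The survey reveals $g_i$ only for $i\in S$. By the central limit theorem, the observed part of $y^\top g$ lies in $[-1,1]$ with probability bounded away from zero. Outside an event of vanishing probability, the unobserved part is asymptotically $\mathcal N(0,1-\alpha)$ given the data. So it exceeds $2$, and it falls below $-2$, each with conditional probability bounded away from zero. This gives (2) with $r_n=n^{-1/2}$. ∎

**Proof of Theorem 4(ii).** I use the following consequence of Friedman's theorem (Friedman, 2008; Bordenave, 2020, Theorem 1). For fixed $r\ge3$ and all large even $n_0$, there is a simple $r$-regular graph on $n_0$ vertices whose adjacency matrix $G_r$ satisfies
$$\|G_r-(r/n_0)\mathbf 1\mathbf 1^\top\|_{\rm op}\le2\sqrt r.$$
Attaching trees to an expander is a device also used by Alon et al. (2021).

*Construction.* Let $d:=\lceil4/\theta^2\rceil$, so that $5\le d\le5/\theta^2$, and let $b:=4d$. For large even $\ell$, let $n_0$ be the largest multiple of $b^\ell$ not exceeding $(4\alpha)^{-\ell/2}/2$. Since $(4\alpha)^{-1/2}>45/\theta^2>b$, we have $n_0\asymp(4\alpha)^{-\ell/2}$.

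Let $\mathcal F$ be a forest of $n_0/b^\ell$ complete $b$-ary trees of height $\ell$. Take two copies of $\mathcal F$, and join their $2n_0$ leaves by the graph
$$\begin{pmatrix}G_{4d}&G_{2d}\\G_{2d}&G_d\end{pmatrix}.$$
The resulting graph is simple and connected. It has $2n_0\le n\le3n_0$ and maximum degree $6d+1$.

*Spectral ratio.* The graph on the leaves has largest eigenvalue $5d$, so $\lambda\ge5d$. It differs from a rank-one matrix by a matrix of norm at most
$$2\sqrt d\,\left\|\begin{pmatrix}2&\sqrt2\\\sqrt2&1\end{pmatrix}\right\|_{\rm op}=6\sqrt d.$$
The forests have norm at most $2\sqrt b=4\sqrt d$. By Weyl's inequality, $\theta(A)\le10\sqrt d/(5d)\le\theta$.

*Centrality.* The vectors that depend only on copy and height form an invariant subspace. It contains $\mathbf 1$, and hence $v$. In either copy, the values $\phi_j$ of $v$ at height $j$, relative to the leaves, satisfy
$$\phi_0=1,\qquad\phi_{\ell+1}=0,\qquad\lambda\phi_j=b\phi_{j-1}+\phi_{j+1}\quad(1\le j\le\ell).$$
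Since $\lambda>b+1$, this system has a unique solution, and $0<\phi_j\le1$ for $j\le\ell$.

The equations at the leaves then show that $v$ equals $2a$ on the leaves of the first copy and $a$ on those of the second, for some $a>0$. They also give $\lambda=5d+\phi_1\le6d$. Hence $\phi_\ell\ge(b/\lambda)^\ell\ge(2/3)^\ell$. The normalization gives
$$1=5a^2n_0\sum_jb^{-j}\phi_j^2\le6a^2n_0.$$
The leaves alone then give $\mu\ge a^2n_0/2\ge1/12$.

*Balance.* The vector $(A/\lambda)^j\mathbf 1$ has norm at most $\sqrt{3n_0}$ and is constant on each set of leaves. It is therefore at most $2$ on the leaves. Every other household has degree below $\lambda$, so induction on $j$ extends this bound to all households. Since $\mathbf 1\ge v/(2a)$ entrywise, we also have $\mathbf 1^\top(A/\lambda)^j\mathbf 1\ge\mathbf 1^\top v/(2a)\ge n/2$.

*Separation.* Let $y$ be the unit vector that is a positive constant on the roots of the first copy, its negative on the roots of the second, and zero elsewhere. With $Y=\sqrt n\,y$,
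$$\tilde\beta\ge y^\top v=a\phi_\ell\sqrt{\frac{n_0}{2b^\ell}}\ge\frac{(9d)^{-\ell/2}}{\sqrt{12}}\ge\frac{(45/\theta^2)^{-\ell/2}}{\sqrt{12}}\ge c\,n^{-\kappa'}.$$

*Coupling.* Each vertex $i$ of $\mathcal F$ corresponds to two households. Give it a sign $s_i$, and exchange the network positions of the two households when $s_i=-1$, keeping $Y$ fixed. Leaves have sign $+1$, and intermediate vertices have independent uniform signs. All roots have sign $+1$ under the first hypothesis and $-1$ under the second. The two hypotheses give opposite slopes.

Call an edge $ij$ of $\mathcal F$ *exposed* if at least one of its four households is sampled. Given $S$, the data depend on the signs only through the products $s_is_j$ on exposed edges. There are $n_0$ root-to-leaf paths, and each contains $\ell/2$ disjoint edges. The probability that some path is fully exposed is therefore at most $n_0(4\alpha)^{\ell/2}\le1/2$.

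If no path is fully exposed, reverse all signs in the exposed components that contain the roots. No leaf is affected. This is a measure-preserving bijection between the sign configurations of the two hypotheses, and it leaves the data unchanged. ∎
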